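# The Price of Elementary Sets for Logic Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

Gebser, Lee and Lierler showed that the loop formulas of elementary sets, and even those of elementarily unfounded sets, suffice to select the stable models of a logic program. We determine the *price* of these restrictions: the largest factor by which they increase the number of loop formulas that must be added to the completion, over programs of any size with $n$ atoms. For loop formulas in the original, disjunctive form of Lin and Zhao, the price of elementary sets is exactly $\lfloor n/2\rfloor$ for nondisjunctive and head-cycle-free programs, but $\Theta(2^n/\sqrt n)$ for disjunctive programs. It is exponential already for head-elementary-set-free programs of linear size. The price of elementarily unfounded sets, for disjunctive programs with double negation, is $\Theta(2^n\sqrt{(\log n)/n})$ in this form and $\Theta(2^{n/2})$ in the conjunctive form. For nondisjunctive programs it is also exponential in both forms, and we give tight bounds. All the exponential lower bounds come from programs for which the formula of a single loop is enough.

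## Introduction

The theorem of Lin and Zhao (2004) turns a nondisjunctive program into a propositional theory whose models are its answer sets. The theory consists of the completion (Clark 1978) and one formula for each loop. Lee and Lifschitz (2003) carried the theorem over to disjunctive programs, and Lee (2005) pointed out that a loop formula may be formed for any set of atoms.

Later work has made the class of sets smaller. Gebser and Schaub (2005) kept only the elementary loops. Gebser, Lee and Lierler (2006) recast these as elementary sets, covered disjunctive programs, and singled out the elementarily unfounded sets, which are the minimal nonempty unfounded sets. Ji et al. (2014) and Ji, Wan and Xiao (2015) went on to proper loops.

One purpose of these refinements is to save work in SAT-based solvers, which add loop formulas on demand. Gebser, Lee and Lierler (2006) proposed taking these formulas from elementarily unfounded sets only, and expected this to be about as economical as possible. Their journal article (2011, Section 2.3) leaves open whether the proposal pays off.

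However, a solver does not need all the sets in a class. It needs enough of them to exclude the unwanted models, and that number cannot decrease when the class shrinks. A formula that is redundant in the presence of all the others may do the work of many of them.

We measure this effect. The *price* of a class is the worst-case ratio between the number of loop formulas needed from the class and the number needed when all sets are allowed. The table gives the price for programs with $n$ atoms. The entries equal to 1 follow from (Gebser, Lee and Lierler 2011), and the others are proved here.

| Programs | Loop formulas | Loops | Elementary sets | Elementarily unfounded sets |
|---|---|---|---|---|
| nondisjunctive | conjunctive | 1 | 1 | $\Theta(2^{n/2}/n^{1/4})$ |
| nondisjunctive | disjunctive | $\lfloor n/2\rfloor$ | $\lfloor n/2\rfloor$ | $(1+o(1))\binom n{\lfloor n/2\rfloor}$ |
| disjunctive | conjunctive | 1 | 1 | $\Theta(2^{n/2})$ |
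| disjunctive | disjunctive | $\lfloor n/2\rfloor$ | $\Theta(2^n/\sqrt n)$ | $\Theta(2^n\sqrt{(\log n)/n})$ |

As in (Gebser, Lee and Lierler 2006), disjunctive programs may contain double negation. The table puts no limit on program size, but each exponential entry remains exponential for programs of linear size. We also trace the exponential price of elementary sets to one condition in their definition. Without that condition, the price is at most $\lfloor n/2\rfloor$ for all programs. Proofs are collected in the last section.

## Nondisjunctive Programs

### Review of Loop Formulas and Elementary Sets

A *nondisjunctive program* $\Pi$ consists of finitely many rules $a\leftarrow B,F$, where $a$ is an atom, $B$ is a set of atoms, and $F$ is a list of expressions $\mathit{not}\ b$. We write $V$ for the set of atoms in $\Pi$ and $n$ for $|V|$. All sets of atoms below are subsets of $V$. A *model* is a set that satisfies the rules, read as implications. The *reduct* $\Pi^X$ keeps the rules with $X\models F$ and deletes $F$ from them. A model $X$ is *stable* if none of its proper subsets satisfies $\Pi^X$.

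The formula $\mathit{ES}_\Pi(Y)$ is the disjunction of the bodies $B\wedge F$ of the rules with $a\in Y$ and $B\cap Y=\emptyset$. If $X\not\models\mathit{ES}_\Pi(Y)$, then $Y$ is *unfounded* w.r.t. $X$. A nonempty set $Y$ has a *conjunctive* and a *disjunctive* loop formula:

$$\bigwedge_{a\in Y}a\rightarrow \mathit{ES}_\Pi(Y),\qquad\qquad \bigvee_{a\in Y}a\rightarrow \mathit{ES}_\Pi(Y).$$

The second is the stronger one. It is the form introduced by Lin and Zhao, and it underlies the loop nogoods of conflict-driven solvers (Gebser, Kaufmann and Schaub 2012).

The *dependency graph* has an edge from the head of each rule to every atom of its $B$. A *loop* is a nonempty set that induces a strongly connected subgraph; singletons count as loops. A subset $Z$ of $Y$ is *outbound* in $Y$ if some rule has $a\in Z$, $B\cap Z=\emptyset$ and $B\cap Y\ne\emptyset$. A nonempty set is *elementary* if each of its nonempty proper subsets is outbound in it.

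We use the following facts from (Gebser, Lee and Lierler 2006; 2011), which hold for disjunctive programs too. The *elementarily unfounded* sets w.r.t. $X$ are exactly the minimal nonempty unfounded sets w.r.t. $X$, and the reader may take this as the definition. Each of them is elementary, and each elementary set is a loop.

### The Price of a Class of Sets

By the *completion* we mean $\Pi$ together with the loop formulas of all singletons. Its models are called *supported*. A *candidate* is a supported model that is not stable. Once the form of loop formulas is fixed, we say that $Y$ *eliminates* a candidate $X$ if $X$ violates the loop formula of $Y$. Singletons eliminate no candidates.

For a class $\mathcal C$ of sets, let $N_{\mathcal C}(\Pi)$ be the least number of members of $\mathcal C$ that together eliminate all candidates. A superscript $\wedge$ or $\vee$ indicates the form. We consider four classes:

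- all nonempty sets (all);
- loops (loop);
- elementary sets (el);
- sets that are elementarily unfounded w.r.t. at least one model (eu).

Every candidate contains a set that is elementarily unfounded w.r.t. it. In either form, therefore,

$$N_{\rm all}\le N_{\rm loop}\le N_{\rm el}\le N_{\rm eu}<\infty .$$

**Definition 1.** The *price* of $\mathcal C$, for a given kind of program and form of loop formulas, is the maximum of $N_{\mathcal C}(\Pi)/N_{\rm all}(\Pi)$ over the programs of that kind with $n$ atoms and at least one candidate.

If $\Pi$ has no stable model, a solver that extends the completion by loop formulas from $\mathcal C$ must add at least $N_{\mathcal C}(\Pi)$ of them to reach a contradiction. This holds whatever heuristics and SAT procedure it uses.

### The Price of Elementary Sets: Nondisjunctive Case

Every nonempty set has an elementary subset whose conjunctive loop formula entails its own (Gebser, Lee and Lierler 2011, Proposition 4 and its disjunctive version). So in the conjunctive form, elementary sets have price 1.

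In the disjunctive form, one subset is not always enough. For the program

$$p\leftarrow q\qquad q\leftarrow p\qquad r\leftarrow s\qquad s\leftarrow r,$$

the formula $p\vee q\vee r\vee s\rightarrow\bot$ does the work of the two elementary sets $\{p,q\}$ and $\{r,s\}$. Such unions of disjoint cycles are the worst case.

**Theorem 1.** *For nondisjunctive programs with $n\ge2$ atoms and disjunctive loop formulas, the price of elementary sets is $\lfloor n/2\rfloor$.*

### The Price of Elementarily Unfounded Sets: Nondisjunctive Case

A set can be unfounded w.r.t. many models while its minimal unfounded subset changes from one model to the next. Let $\Gamma_m$ be the following program, where $i$ ranges over $1,\dots,m$:

$$\begin{array}{llll}
p\leftarrow\mathit{not}\ p\quad & q_i\leftarrow p\quad & p\leftarrow q_i,\mathit{not}\ e_i\quad & e_i\leftarrow\mathit{not}\ f_i\\
p'\leftarrow p & p'\leftarrow q_i & q_i\leftarrow p',\mathit{not}\ f_i & f_i\leftarrow\mathit{not}\ e_i .
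\end{array}$$

The elementary set $\{p,p',q_1,\dots,q_m\}$ eliminates every candidate $X$. The minimal unfounded subset of $X$ is $\{p\}\cup\{q_i: f_i\in X\}$, and it eliminates no other candidate.

**Proposition 1.** *For $m\ge1$, the program $\Gamma_m$ has no stable model. In either form, $N_{\rm el}(\Gamma_m)=1$ and $N_{\rm eu}(\Gamma_m)\ge2^m-1$.*

Thus minimizing unfounded sets can turn one loop formula into exponentially many, even in the conjunctive form. Larger programs attain the exact order of growth.

**Theorem 2.** *For nondisjunctive programs with $n$ atoms, the price of elementarily unfounded sets is*

*(a) $\Theta(2^{n/2}/n^{1/4})$ with conjunctive loop formulas;*

*(b) $(1+o(1))\binom n{\lfloor n/2\rfloor}$ with disjunctive loop formulas.*

## Disjunctive Programs

### Review of Loop Formulas and Elementary Sets

A *disjunctive program* has rules $A\leftarrow B,F$. The head $A$ is a possibly empty set of atoms, read as a disjunction, and $F$ may contain both $\mathit{not}\ b$ and $\mathit{not}\ \mathit{not}\ b$. The dependency graph has edges from each atom of $A$ to each atom of $B$.

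The formula $\mathit{ES}_\Pi(Y)$ is now the disjunction of $B\wedge F\wedge\bigwedge_{a\in A\setminus Y}\neg a$ over the rules with $A\cap Y\neq\emptyset$ and $B\cap Y=\emptyset$. A subset $Z$ of $Y$ is *outbound* in $Y$ if some rule satisfies

$$A\cap Z\ne\emptyset,\qquad B\cap Z=\emptyset,\qquad B\cap Y\ne\emptyset \tag{1}$$

together with the *head condition*

$$A\cap Y\subseteq Z. \tag{2}$$

The remaining definitions are unchanged.

A program is *head-cycle-free* if no head has two atoms in one loop (Ben-Eliyahu and Dechter 1994). It is *head-elementary-set-free* (HEF) if no head has two atoms in one elementary set (Gebser, Lee and Lierler 2007).

### The Price of Elementary Sets: Disjunctive Case

Theorem 1 does not extend to disjunctive programs. Consider

$$p\,;q\leftarrow r\qquad p\,;q\leftarrow s\qquad r\,;s\leftarrow p\qquad r\,;s\leftarrow q. \tag{3}$$

The candidates are $\{p,r\}$, $\{p,s\}$, $\{q,r\}$ and $\{q,s\}$. These are also the non-singleton elementary sets, and each eliminates only itself. For instance, the disjunctive loop formula of $\{p,r\}$ is

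$$p\vee r\rightarrow(s\wedge\neg q)\vee(q\wedge\neg s).$$

The loop $\{p,q,r,s\}$ eliminates all four. It is not elementary, because its singletons fail the head condition.

To generalize the example, let $1\le k\le b$ and $m\ge1$. Take disjoint *layers* $L_0,\dots,L_{m-1}$ of $b$ atoms each, with indices read modulo $m$. The program $\Lambda(m,b,k)$ consists of the rules

$$A\leftarrow q\qquad(q\in L_i,\ \ A\subseteq L_{i+1},\ \ |A|=b-k+1).$$

Program (3) is $\Lambda(2,2,1)$.

**Proposition 2.** *If $mk\ge2$, then $\Lambda(m,b,k)$ has $N^\vee_{\rm loop}=1$ and $N^\vee_{\rm el}\ge\binom bk^m$. For $k=1$ it is HEF.*

**Corollary 1.**

*(a) For each fixed $\varepsilon\in(0,1)$ and all large $n$, some negation-free disjunctive program with $n$ atoms and size $O(n)$ has $N^\vee_{\rm loop}=1$ and $N^\vee_{\rm el}\ge(2-\varepsilon)^n$.*

*(b) For $n=3m\ge6$, there is an HEF program with $n$ atoms and size $O(n)$ whose completion contradicts the disjunctive loop formula of one loop. Yet the completion stays satisfiable after adding fewer than $3^{n/3}$ formulas, if each is entailed by the disjunctive loop formula of some elementary set.*

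HEF programs share many properties with nondisjunctive ones (Gebser, Lee and Lierler 2011). Part (b) shows that a polynomial price is not among them. It also covers solvers that add clauses extracted from loop formulas.

With a single layer, Proposition 2 gives a ratio of at least $\binom n{\lfloor n/2\rfloor}$. This is the worst possible up to a constant factor, although a program may have $2^n-1$ elementary sets.

**Theorem 3.** *For disjunctive programs with $n$ atoms and disjunctive loop formulas, the price of elementary sets is $\Theta(2^n/\sqrt n)$.*

### The Price of Elementarily Unfounded Sets: Disjunctive Case

Theorems 2(b) and 3 suggest that the size of a largest antichain bounds every price up to a constant. Elementarily unfounded sets exceed this bound by a factor of order $\sqrt{\log n}$.

**Theorem 4.** *For disjunctive programs with $n$ atoms, with double negation allowed, the price of elementarily unfounded sets is*

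*(a) $\Theta(2^{n/2})$ with conjunctive loop formulas;*

*(b) $\Theta\big(2^n\sqrt{(\log n)/n}\big)$ with disjunctive loop formulas.*

*Both lower bounds are attained by programs in which every head is a single atom and $N_{\rm el}=1$.*

Double negation is essential here: our proof of the upper bounds in Theorem 2 applies to every disjunctive program without it.

### Weakly Elementary Sets

The head condition discards a rule when another of its head atoms lies in $Y\setminus Z$. This is harmless if all atoms of $Y$ are true, which only the conjunctive antecedent guarantees.

Call $Z$ *weakly outbound* in $Y$ if some rule satisfies (1), and define *weakly elementary* sets accordingly. This class lies between the elementary sets and the loops. For head-cycle-free programs it equals the class of elementary sets, since (1) implies (2) when $Y$ is a loop.

**Theorem 1′.** *For disjunctive programs with $n\ge2$ atoms and disjunctive loop formulas, weakly elementary sets and loops both have price $\lfloor n/2\rfloor$. Nondisjunctive programs attain this value. In particular, it is the price of elementary sets for head-cycle-free programs.*

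A non-singleton set is weakly elementary iff it is elementary for the nondisjunctive program that has a rule $a\leftarrow B$ for each rule $A\leftarrow B,F$ and each $a\in A$. So the elementary subgraph of Gebser, Lee and Lierler (2006) recognizes these sets in polynomial time. Omitting (2) removes both the coNP-hardness of recognition that they proved and the exponential price.

## Comparison

The closest results are the sufficiency theorems of Gebser and Schaub (2005) and Gebser, Lee and Lierler (2006; 2011). Our bounds contradict none of them. They limit what can be inferred from those theorems about the number of formulas a solver needs. We know of no earlier lower bound on this cost.

Lifschitz and Razborov (2006) showed that, unless $\mathrm P\subseteq\mathrm{NC}^1/\mathrm{poly}$, programs cannot always be translated into equivalent formulas of polynomial size over the same atoms. That obstacle affects all classes of sets alike. Our lower bounds are unconditional, and concern programs for which the completion and one loop formula already form such a translation.

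Ji et al. (2014) and Ji, Wan and Xiao (2015) prune elementary loops further, to proper loops. Our lower bounds for elementary sets hold for every subclass, so further pruning cannot remove them. Ji, Wan and Xiao also introduce weak elementary loops to make recognition tractable. Weakly elementary sets are a relaxation of the same kind, and we claim only the bound on their price as new.

The usefulness of large loops is familiar from the solver of Lin and Zhao (2004), and from Chen, Ji and Lin (2013), who derive literals from loops with at most one external support rule. Such preprocessing solves $\Lambda(m,3,1)$. But the gap does not depend on the presence of atoms with a forced value. Add the rules $e\,;f\leftarrow$ and $L_0\leftarrow e$, and let $T$ range over the sets with one atom from each layer. The stable models are now $\{f\}$ and the sets $\{e\}\cup T$, so no atom has a forced value. The candidates are the sets $\{f\}\cup T$. The union of the layers eliminates all of them, while the argument for Proposition 2 shows that all $3^m$ elementary sets $T$ are needed.

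Two combinatorial ideas are borrowed. Lemma 5 adapts the permutation argument of Lubell (1966). Lemma 6 uses random sets in the manner of the random DNF formulas of Talagrand (1996).

## Conclusion

We have determined, exactly or up to a constant factor, the worst-case price of restricting loop formulas to elementary sets and to elementarily unfounded sets. The first restriction is free in the conjunctive form. In the disjunctive form, its price is linear for head-cycle-free programs and exponential already for HEF programs. The second restriction has an exponential price in all four settings. Weakly elementary sets combine tractable recognition with an at most linear price for all programs.

These results count formulas under the best possible choice. They do not say how a solver can find that choice, or how often the bad cases arise in applications. The exact price of elementary sets for HEF programs, in the disjunctive form, remains open between $\Omega(3^{n/3})$ and $O(2^n/\sqrt n)$.

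## Proofs

We use two standard estimates. The first is the inequality of Hoeffding (1963), and the second follows from Stirling's formula. For $u\ge1$, $h\ge0$ and $0\le j\le u$,

$$\sum_{i\ge u/2+h}\binom ui\le2^ue^{-2h^2/u},\qquad \binom uj=O\Big(\frac{2^u}{\sqrt u}\,e^{-(j-u/2)^2/u}\Big). \tag{4}$$

Also, $\binom uj=\Theta(2^u/\sqrt u)$ when $|j-u/2|\le\sqrt u$.

Adding a fact on a new atom changes none of the numbers $N_{\mathcal C}$, so examples can be padded to any larger $n$. A family of sets *replaces* $U$ if its members together eliminate every candidate that $U$ eliminates. If every $U$ can be replaced by at most $f$ members of $\mathcal C$, then $N_{\mathcal C}\le f\cdot N_{\rm all}$.

A rule *supports* $Y$ w.r.t. $X$ if

$$A\cap Y\ne\emptyset,\qquad B\cap Y=\emptyset,\qquad X\models B,F,\qquad A\cap X\subseteq Y.$$

So $Y$ is unfounded iff no rule supports it. Lemmas 1 and 2 restate known observations (see Lee 2005; Gebser, Lee and Lierler 2011) in the form we need.

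**Lemma 1.** *Let $X$ be a model of a disjunctive program $\Pi$.*

*(a) $Y$ is unfounded w.r.t. $X$ iff $X\setminus Y$ satisfies $\Pi^X$.*

*(b) If $U$ is unfounded w.r.t. $X$ and a rule supports a subset of $U$ w.r.t. $X$, then its $B$ meets $X\cap U$.*

**Proof.** (a) The set $X\setminus Y$ violates $\Pi^X$ iff some rule has $X\models F$, $B\subseteq X\setminus Y$ and $A\cap X\subseteq Y$. Since $X$ is a model, such a rule has $A\cap X\neq\emptyset$, and hence $A\cap Y\ne\emptyset$. So these are exactly the rules that support $Y$.

(b) We have $B\subseteq X$. If $B$ missed $U$, the rule would support $U$. ∎

By (a), a model $X$ violates the disjunctive loop formula of $Y$ iff $X\cap Y$ is nonempty and unfounded. Moreover, singletons outside $X$ are unfounded, so every non-singleton elementarily unfounded set w.r.t. $X$ lies in $X$.

**Lemma 2.**

*(a) Every nonempty set $W$ has an elementary subset that is not outbound in $W$, and a weakly elementary subset that is not weakly outbound in $W$.*

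*(b) If $|A|\le1$ and $|B|\le1$ in every rule, then every loop is elementary.*

**Proof.** (a) The set $W$ is not outbound in itself. Let $Y$ be minimal among the nonempty subsets that are not outbound in $W$, and let $Z$ be a nonempty proper subset of $Y$. Some rule makes $Z$ outbound in $W$. If its $B$ missed $Y$, it would make $Y$ outbound in $W$. So $B$ meets $Y$, and the rule makes $Z$ outbound in $Y$. The same argument works without (2).

(b) For a nonempty proper subset $Z$ of a loop $Y$, some edge goes from $Z$ to $Y\setminus Z$. The rule that gives this edge satisfies (1) and (2). ∎

### Proof of Theorems 1 and 1′

Let $U$ be nonempty, and put $U_1=U$. While $U_i\ne\emptyset$, use Lemma 2(a) to choose a weakly elementary $Y_i\subseteq U_i$ that is not weakly outbound in $U_i$, and put $U_{i+1}=U_i\setminus Y_i$. The sets $Y_i$ partition $U$.

Suppose that $U$ eliminates a candidate $X$. Take the least $i$ with $X\cap Y_i\ne\emptyset$, so that $X\cap U\subseteq U_i$. By Lemma 1(b), a rule supporting $Y_i$ w.r.t. $X$ would have $B\cap U_i\ne\emptyset$, and would thus make $Y_i$ weakly outbound in $U_i$. Hence $Y_i$ is unfounded and eliminates $X$. In particular, it is not a singleton. So the non-singleton sets $Y_i$ replace $U$, and there are at most $\lfloor n/2\rfloor$ of them.

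For the lower bound, take the rules $p_i\leftarrow q_i$ and $q_i\leftarrow p_i$ for $1\le i\le\lfloor n/2\rfloor$. The set of all their atoms eliminates every candidate. The only loop that eliminates the candidate $\{p_i,q_i\}$ is $\{p_i,q_i\}$ itself. Pad the program if $n$ is odd.

Theorem 1 follows because nondisjunctive programs are head-cycle-free. ∎

### Proof of Proposition 1

We prove a more general statement, which will be used three times. Let $m\ge1$ and $U=\{p,p',q_1,\dots,q_m\}$. Let $\Sigma$ be a program on atoms outside $U$ whose rules have the form $e\leftarrow F$. For $1\le i\le m$, let $G_i$ and $H_i$ be sets of lists $F$ over the atoms of $\Sigma$. A set of atoms *enables* $G_i$ if it satisfies a member of $G_i$, and likewise for $H_i$. We call these data a *switch* if:

- (S1) for each $i$, no model of $\Sigma$ enables both $G_i$ and $H_i$;
- (S2) for each $i$, every supported model of $\Sigma$ enables one of them;
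- (S3) for every $I\subseteq\{1,\dots,m\}$, some supported model of $\Sigma$ enables $G_i$ exactly for $i\in I$.

**Lemma 3.** *Given a switch, let $\Pi$ consist of $\Sigma$ and the following rules, for $1\le i\le m$:*

$$p\leftarrow\mathit{not}\ p\qquad p'\leftarrow p\qquad q_i\leftarrow p\qquad p'\leftarrow q_i$$

$$p\leftarrow q_i,F\quad(F\in G_i)\qquad\qquad q_i\leftarrow p',F\quad(F\in H_i).$$

*Then $\Pi$ has no stable model. In either form, $N_{\rm el}(\Pi)=1$ and $N_{\rm eu}(\Pi)\ge2^m-1$.*

**Proof.** The models of $\Pi$ are the sets $U\cup S$ where $S$ is a model of $\Sigma$. Since $\mathit{ES}_\Pi(U)$ is $\neg p$, each of them violates both loop formulas of $U$, and none is stable. By (S2) and (S3), all $G_i$ and $H_i$ are nonempty. So $U$ is a loop, and it is elementary by Lemma 2(b).

By (S1), the proper subset

$$\{p\}\cup\{q_i: S\text{ does not enable }H_i\}$$

of $U$ is unfounded w.r.t. the model $U\cup S$. Hence $U$ is not elementarily unfounded w.r.t. any model. Every non-singleton loop lies in $U$. So the non-singleton members of the class eu are proper subsets of $U$.

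Let $I\neq\emptyset$, take $S$ as in (S3), and put $X=U\cup S$. The reduct $\Pi^X$ consists of:

- the facts in $S$;
- the rules $p'\leftarrow p$, $q_i\leftarrow p$ and $p'\leftarrow q_i$ for all $i$;
- the rules $p\leftarrow q_i$ for $i\in I$, and $q_i\leftarrow p'$ for $i\notin I$.

Its models within $X$ are $S$, $S\cup\{p'\}\cup\{q_i:i\notin I\}$ and $X$. By Lemma 1(a), the nonempty unfounded subsets of $X$ are therefore $U$ and $Y_I=\{p\}\cup\{q_i:i\in I\}$. Neither is a singleton, so $X$ is a candidate. The only proper subset of $U$ that eliminates it is $Y_I$. Thus all $2^m-1$ sets $Y_I$ are needed. ∎

Proposition 1 is the case where $\Sigma$ consists of $e_i\leftarrow\mathit{not}\ f_i$ and $f_i\leftarrow\mathit{not}\ e_i$, with $G_i=\{\mathit{not}\ e_i\}$ and $H_i=\{\mathit{not}\ f_i\}$. ∎

### Proof of Theorem 2

**Lemma 4.** *Let $\Pi$ be a disjunctive program without double negation, let $U\subseteq V$, and let $r=n-|U|$. In the conjunctive form, the candidates containing $U$ can be eliminated by at most*

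$$g(r)=\binom r{\lfloor r/2\rfloor}+3\cdot2^re^{-r/32}$$

*elementarily unfounded sets.*

**Proof.** Any one candidate can be eliminated by one such set, which settles $r=0$. For $r\ge1$, call a candidate $X\supseteq U$ *central* if $|X\setminus U|$ differs from $r/2$ by at most $r/8$. By (4), at most $2\cdot2^re^{-r/32}$ candidates containing $U$ are not central. We spend one set on each.

Suppose that a central candidate $X$ properly contains another one, $X'$. Without double negation, $X\models F$ implies $X'\models F$, so the model $X'$ satisfies $\Pi^X$. By Lemma 1(a), $X\setminus X'$ is unfounded w.r.t. $X$. Hence $X$ is eliminated by an elementarily unfounded subset of $V\setminus U$ with at most $r/4$ atoms. By (4), there are at most $2^re^{-r/8}$ such subsets.

For the remaining central candidates, the sets $X\setminus U$ form an antichain. By the theorem of Sperner (1928), there are at most $\binom r{\lfloor r/2\rfloor}$ of them, and we spend one set on each. ∎

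*Upper bound in (a).* Every candidate eliminated by $U$ contains $U$, and is eliminated by an elementarily unfounded subset of $U$. With $r=n-|U|$, we can therefore replace $U$ by at most $\min(2^{n-r},g(r))$ elementarily unfounded sets. For $r<n/4$ this is $O(2^{n/4})$. For $r\ge n/4$ it is at most

$$\sqrt{2^{n-r}g(r)}=O(2^{n/2}/n^{1/4}).$$

*Lower bound in (a).* Given $m\ge1$, take the least $\ell$ with $\binom\ell{\lfloor\ell/2\rfloor}\ge2^m$. Then $\ell=m+\frac12\log_2m+O(1)$. Let $E$ be a set of $\ell$ new atoms, and fix a map $S\mapsto I(S)$ from its $\lfloor\ell/2\rfloor$-subsets onto the subsets of $\{1,\dots,m\}$. Let $F_S$ list $\mathit{not}\ e$ for all $e\in E\setminus S$. Define

$$\Sigma=\{e\leftarrow F_S: e\in S\},\qquad G_i=\{F_S:i\in I(S)\},\qquad H_i=\{F_S:i\notin I(S)\}.$$

A model of $\Sigma$ that satisfies $F_S$ equals $S$, and the supported models of $\Sigma$ are exactly the $\lfloor\ell/2\rfloor$-subsets of $E$. So this is a switch.

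Lemma 3 gives a nondisjunctive program with $2m+\frac12\log_2m+O(1)$ atoms and ratio at least $2^m-1$. The largest $m$ for which it has at most $n$ atoms satisfies $2^m=\Theta(2^{n/2}/n^{1/4})$.

*Upper bound in (b).* Lemma 4 with $U=\emptyset$ gives $N^\vee_{\rm eu}\le N^\wedge_{\rm eu}\le g(n)$.

*Lower bound in (b).* Let $k=\lfloor n/2\rfloor\ge2$. For each $k$-subset $S$ of $V$, let $F_S$ list $\mathit{not}\ a$ for all $a\in V\setminus S$. Take the rules $p\leftarrow q,F_S$ for all such $S$ and all distinct $p,q\in S$.

Each $k$-set $S$ is a model whose only nonempty unfounded subset is $S$, so it is a candidate. No other model satisfies the body of any rule, so all singletons are unfounded w.r.t. the other models. The non-singleton members of eu are therefore the $k$-sets.

A set eliminates $S$ only if it contains $S$. Hence $N^\vee_{\rm eu}\ge\binom nk$. On the other hand, $V$ is a loop with $\mathit{ES}_\Pi(V)=\bot$, and it eliminates all candidates. ∎

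### Proof of Proposition 2 and Corollary 1

A set meets all $(b-k+1)$-subsets of a layer iff it has at least $k$ atoms in that layer. So the models of $\Lambda(m,b,k)$ are $\emptyset$ and the sets with at least $k$ atoms in every layer. The set $V$ is a loop with external support formula $\bot$, so it eliminates all candidates.

Let $X$ have exactly $k$ atoms in every layer. The program is its own reduct, and $\emptyset$ is the only model properly contained in $X$. By Lemma 1(a), $X$ violates the disjunctive loop formula of $Y$ iff $X\subseteq Y$. Since $|X|=mk\ge2$, the set $X$ is a candidate.

Now let $Y$ have more than $k$ atoms in some layer, and let $a$ be one of them. A head containing $a$ omits only $k-1$ atoms of this layer, so it has at least two atoms in $Y$. Thus no rule satisfies both (1) and (2) for $Z=\{a\}$, and $Y$ is not elementary.

It follows that no elementary set other than $X$ eliminates $X$. There are $\binom bk^m$ choices of $X$, which gives the lower bound. For $k=1$, an elementary set has at most one atom in each layer, so the program is HEF. This proves Proposition 2.

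For Corollary 1(a), fix $b$ with $\binom b{\lfloor b/2\rfloor}^{1/b}>2-\varepsilon$, and pad $\Lambda(\lfloor n/b\rfloor,b,\lfloor b/2\rfloor)$ to $n$ atoms.

For Corollary 1(b), let $L_0=\{a_1,a_2,a_3\}$, and add to $\Lambda(m,3,1)$ the constraint

$$\leftarrow\mathit{not}\ a_1,\mathit{not}\ a_2,\mathit{not}\ a_3.$$

It removes the model $\emptyset$ and changes no loop formula and no elementary set. The disjunctive loop formula of $V$ now contradicts the program. The $3^m$ sets $X$ above still satisfy the completion, and a formula entailed by the disjunctive loop formula of an elementary set is false in at most one of them. ∎

### Proof of Theorem 3

For pairs of disjoint sets, write $(S,D)\sqsubseteq(S',D')$ if $S\subseteq S'$ and $S'\cap D=\emptyset$. This relation is reflexive, but it need not be transitive.

**Lemma 5.** *Let $|U|=u\ge1$ and $d\ge\sqrt u$. Let $\mathcal P$ be a set of pairs $(S,D)$ of disjoint subsets of $U$ with*

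$$|S|\le 3u/4,\qquad |D|\le d+\big|\,u-2|S|\,\big|.$$

*Then there are $\mathcal Q^+,\mathcal Q^-\subseteq\mathcal P$ of size $O(2^ud/u)$, with an absolute constant, such that every $P\in\mathcal P$ satisfies $P\sqsubseteq Q$ for some $Q\in\mathcal Q^+$ and $Q\sqsubseteq P$ for some $Q\in\mathcal Q^-$.*

**Proof.** To build $\mathcal Q^+$, scan $\mathcal P$ by decreasing $|S|$, and keep $P$ unless $P\sqsubseteq Q$ for a pair $Q$ already kept. To build $\mathcal Q^-$, scan by increasing $|S|$, and keep $P$ unless $Q\sqsubseteq P$ for a pair $Q$ already kept. Pairs with the same first component are related in both directions. So in either family, no two distinct members are related by $\sqsubseteq$. We bound the size of any $\mathcal Q\subseteq\mathcal P$ with this property.

For an integer $t\ge0$, let $J$ be the set of integers $j$ on one side of $u/2$ with

$$t\sqrt u\le|j-u/2|<(t+1)\sqrt u.$$

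Then $|J|\le2\sqrt u$. Pairs with $|S|\in J$ have $|D|\le d_t$, where $d_t=(2t+3)d$. Put $s=\lfloor u/(8d_t)\rfloor$, and cut $J$ into runs of at most $s+1$ consecutive integers. The number of runs needed is at most

$$1+\frac{2\sqrt u}{s+1}\le\frac{17d_t}{\sqrt u}.$$

Fix a run, and order $U$ uniformly at random. For each $(S,D)\in\mathcal Q$ with $|S|$ in the run, consider the event that the first $|S|$ elements form $S$ and the next $s$ elements avoid $D$. Since $u-|S|\ge u/4\ge s$, this event has probability at least

$$\Big(1-\frac{s\,d_t}{u/4}\Big)\binom u{|S|}^{-1}\ \ge\ \frac12\binom u{|S|}^{-1}.$$

If the events of $(S,D)$ and $(S',D')$ both occur and $|S|\le|S'|$, then $(S,D)\sqsubseteq(S',D')$, because $|S'|\le|S|+s$. So the events are pairwise disjoint. By (4), the run accounts for $O(2^ue^{-t^2}/\sqrt u)$ members of $\mathcal Q$. Summing over the runs, the two sides and all $t$, we get

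$$|\mathcal Q|=O\Big(\frac{2^ud}u\sum_{t\ge0}(2t+3)e^{-t^2}\Big)=O(2^ud/u).\qquad∎$$

*Lower bound.* Apply Proposition 2 to $\Lambda(1,n,\lfloor n/2\rfloor)$.

*Upper bound.* Let $U$ be a set of $u\ge1$ atoms. Since $2^u/\sqrt u$ increases with $u$, it suffices to replace $U$ by $O(2^u/\sqrt u)$ elementary sets.

For each nonempty $W\subseteq U$, use Lemma 2(a) to choose an elementary set $Y_W\subseteq W$ that is not outbound in $W$. Put $D_W=W\setminus Y_W$, and pick $y_W\in Y_W$. We assign a pair to $W$ in one of two ways.

- If $|W|+|Y_W|\le u$, call $W$ *low* and assign it $(Y_W,D_W)$. Here $|D_W|\le u-2|Y_W|$.
- Otherwise call $W$ *high* and assign it $(U\setminus W,\ D_W\cup\{y_W\})$. Here $|D_W|+1\le2|W|-u=u-2|U\setminus W|$.

Within each case the pair determines $W$, and its first component has at most $u/2$ elements. Apply Lemma 5 with $d=\sqrt u$, taking $\mathcal Q^+$ for the pairs of low sets and $\mathcal Q^-$ for the pairs of high sets. Let $\mathcal F$ consist of the sets $Y_W$ for the selected $W$. Then $|\mathcal F|=O(2^u/\sqrt u)$.

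To see that $\mathcal F$ replaces $U$, let $U$ eliminate a candidate $X$, and put $W=X\cap U\ne\emptyset$. We first show that

$$\text{if }D_{W'}\subseteq W\subseteq W'\subseteq U,\text{ then }Y_{W'}\text{ is unfounded w.r.t. }X. \tag{5}$$

Suppose that a rule supports $Y_{W'}$ w.r.t. $X$. By Lemma 1(b), its $B$ meets $W$, and hence $W'$. From $A\cap X\subseteq Y_{W'}$ and $D_{W'}\subseteq X$ we get $A\cap D_{W'}=\emptyset$, that is, $A\cap W'\subseteq Y_{W'}$. So the rule makes $Y_{W'}$ outbound in $W'$, contrary to the choice of $Y_{W'}$. This proves (5).

*Case 1: $W$ is low.* Some selected low set $W'$ has $Y_W\subseteq Y_{W'}$ and $Y_{W'}\cap D_W=\emptyset$. Since $Y_{W'}\subseteq U$, this gives $X\cap Y_{W'}=Y_W$. The set $Y_W$ is unfounded by (5), applied to $W$ itself. By Lemma 1(a), $Y_{W'}$ eliminates $X$.

*Case 2: $W$ is high.* Some selected high set $W'$ has $W\subseteq W'$ and $D_{W'}\cup\{y_{W'}\}\subseteq W$. Then $Y_{W'}$ meets $X$, and it is unfounded by (5). So it eliminates $X$. ∎

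### Proof of Theorem 4

*Part (a).* In the conjunctive form, a set $U$ eliminates at most $2^{n-|U|}$ candidates. Each of them is eliminated by an elementarily unfounded subset of $U$. So $U$ can be replaced by at most $\min(2^{n-|U|},2^{|U|})\le2^{n/2}$ such sets.

For the lower bound, apply Lemma 3 to the switch with rules $e_i\leftarrow\mathit{not}\ \mathit{not}\ e_i$, where $G_i=\{\mathit{not}\ e_i\}$ and $H_i=\{\mathit{not}\ \mathit{not}\ e_i\}$. The resulting program has $2m+2$ atoms and ratio at least $2^m-1$.

*Upper bound in (b).* Let $n$ be large and $d=\sqrt{n\ln n}$. For each candidate $X$, choose a set $Y_X\subseteq X$ that is elementarily unfounded w.r.t. $X$. By (4), at most $2^n/\sqrt n$ candidates have more than $(n+d)/2$ atoms. We use $Y_X$ for each of these.

The pairs $(Y_X,X\setminus Y_X)$ of the other candidates satisfy the hypotheses of Lemma 5 with $U=V$. If $(Y_X,X\setminus Y_X)\sqsubseteq(Y',D')$, then $X\cap Y'=Y_X$, so $Y'$ eliminates $X$. Hence the first components of $\mathcal Q^+$ eliminate all these candidates. In total,

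$$N^\vee_{\rm eu}\le2^n/\sqrt n+O(2^nd/n)=O\big(2^n\sqrt{(\log n)/n}\big).$$

For the lower bound we need a family, larger than any antichain, in which no member can stand in for another.

**Lemma 6.** *For all large $n$, there is a family $\mathcal E$ of $\Omega(2^n\sqrt{(\log n)/n})$ subsets of an $n$-set $V$, each of size at least 2, and there are pairwise distinct sets $X_Y$ with $Y\subsetneq X_Y\subseteq V$ for $Y\in\mathcal E$, such that:*

*(i) if $Y,Z\in\mathcal E$ and $Z\cap X_Y\in\{Y,X_Y\}$, then $Z=Y$;*

*(ii) any two elements of $V$ lie in a common member of $\mathcal E$.*

**Proof.** Put

$$d=\Big\lfloor\tfrac1{10}\sqrt{n\ln n}\Big\rfloor,\qquad s=\lceil5n/d\rceil,\qquad K=\{\lfloor n/2\rfloor+is: i\in\mathbb Z,\ 0\le i\le\sqrt n/s\}.$$

For large $n$ we have $\sqrt n<d$ and $s\le d$. Also, $|K|\ge\sqrt n/s=\Omega(\sqrt{\log n})$.

Make the following random choices, all independently. For each $k\in K$, form a family $\mathcal D_k$ by including each $d$-subset of $V$ with probability

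$$\pi_k=3\Big/\binom{n-k}d.$$

For each set $Y$ with $|Y|\in K$ and each $d$-set $D$ disjoint from $Y$, choose $r$ uniformly from $\{0,\dots,s-1\}$. Then form $X(Y,D)$ by adding to $Y\cup D$ a uniformly random $r$-subset of its complement. Call $(Y,D)$ *active* if $D\in\mathcal D_{|Y|}$.

A set $Y$ of size $k\in K$ is *good* if:

- (G1) some pair $(Y,D)$ is active;
- (G2) $Y$ meets every member of $\mathcal D_j$ for all $j\in K$ with $j<k$;
- (G3) there are no active pairs $(Y,D)$ and $(Y',D')$ with $Y'\ne Y$ and $X(Y,D)=X(Y',D')$.

Fix $Y$. Condition (G1) fails with probability at most $e^{-3}<0.05$.

For $j=k-is$, the expected number of members of $\mathcal D_j$ disjoint from $Y$ is

$$3\binom{n-k}d\Big/\binom{n-j}d\le3\Big(1-\frac{is}n\Big)^d\le3e^{-5i}.$$

So (G2) fails with probability at most $3/(e^5-1)<0.03$.

For (G3), fix $D$, and condition on $(Y,D)$ being active and on the value $X=X(Y,D)$. Write $|X|=k+d+r$. The members of $K$ are at least $s$ apart, so $X(Y',D')=X$ forces $|Y'|=k$. Put

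$$\rho=\frac{n/2+3d}{n/2-3d},$$

and note that $k+d+r\le n/2+3d$. The conditional expected number of members of $\mathcal D_k$ inside $X$ is at most

$$1+\pi_k\binom{k+d+r}d\le1+3\rho^d\le4\rho^d.$$

For each such $D'$, there are $\binom{k+r}r$ sets $Y'\subseteq X\setminus D'$ of size $k$. For $Y'\ne Y$, the set $X(Y',D')$ is independent of $\mathcal D_k$ and of $X(Y,D)$. So the expected number of these $Y'\neq Y$ with $X(Y',D')=X$ is at most

$$\frac1s\binom{k+r}r\Big/\binom{n-k-d}r\le\frac{\rho^r}s\le\frac{\rho^d}s.$$

The expected number of active pairs $(Y,D)$ is 3. Hence (G3) fails with probability at most $12\rho^{2d}/s$. For large $n$,

$$\rho^{2d}=\exp\big((24+o(1))\,d^2/n\big)\le n^{1/4},$$

while $s=\Omega(\sqrt{n/\log n})$. So this probability tends to 0.

Thus, for large $n$, each $Y$ is good with probability at least $0.9$. Fix an outcome in which at least nine tenths of the sets with size in $K$ are good, and let $\mathcal E$ be the family of good sets. Then $|\mathcal E|=\Omega(|K|\,2^n/\sqrt n)$, as required. Two given elements lie together in a fraction $1/4+o(1)$ of the sets with size in $K$, which gives (ii).

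For $Y\in\mathcal E$, choose an active pair $(Y,D)$ and put $X_Y=X(Y,D)$. These sets are distinct by (G3). No $Z\in\mathcal E$ contains $X_Y$, since

$$|X_Y|\ge\lfloor n/2\rfloor+d>\lfloor n/2\rfloor+\sqrt n\ge|Z|.$$

If $Z\cap X_Y=Y$ and $Z\ne Y$, then $|Z|>|Y|$. By (G2), $Z$ then meets $D\subseteq X_Y\setminus Y$, a contradiction. This proves (i). ∎

*Lower bound in (b).* Take $\mathcal E$ from Lemma 6. For $Y\in\mathcal E$, let $F_Y$ list $\mathit{not}\ \mathit{not}\ a$ for all $a\in X_Y$ and $\mathit{not}\ a$ for all $a\notin X_Y$. The only set that satisfies $F_Y$ is $X_Y$. Let $\Pi$ consist of the rules

$$p\leftarrow q,F_Y$$

for all $Y\in\mathcal E$ and all distinct $p,q\in X_Y$, except those with $p\in Y$ and $q\notin Y$.

Every subset of $V$ is a model. If a model is none of the $X_Y$, it satisfies no rule body, and all singletons are unfounded w.r.t. it.

Since the sets $X_Y$ are distinct, the reduct w.r.t. $X_Y$ contains only the rules introduced for $Y$. Its models within $X_Y$ are $\emptyset$, $X_Y\setminus Y$ and $X_Y$. By Lemma 1(a), the nonempty unfounded subsets of $X_Y$ are $Y$ and $X_Y$. It follows that the candidates are the sets $X_Y$, and that the non-singleton members of eu are the members of $\mathcal E$.

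A set $Z$ eliminates $X_Y$ iff $Z\cap X_Y\in\{Y,X_Y\}$. By (i), every member of $\mathcal E$ is needed, so $N^\vee_{\rm eu}(\Pi)=|\mathcal E|$.

By (ii), $V$ is a loop, and it is elementary by Lemma 2(b). Since $\mathit{ES}_\Pi(V)=\bot$, it eliminates every candidate. Hence $N^\vee_{\rm el}(\Pi)=1$. ∎

## References

Ben-Eliyahu, R., and Dechter, R. 1994. Propositional semantics for disjunctive logic programs. *Annals of Mathematics and Artificial Intelligence* 12.

Chen, X.; Ji, J.; and Lin, F. 2013. Computing loops with at most one external support rule. *ACM Transactions on Computational Logic* 14(1).

Clark, K. 1978. Negation as failure. In *Logic and Data Bases*. Plenum Press.

Gebser, M., and Schaub, T. 2005. Loops: Relevant or redundant? In *Proc. LPNMR*.

Gebser, M.; Kaufmann, B.; and Schaub, T. 2012. Conflict-driven answer set solving: From theory to practice. *Artificial Intelligence* 187–188.

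Gebser, M.; Lee, J.; and Lierler, Y. 2006. Elementary sets for logic programs. In *Proc. AAAI*. arXiv:2307.09168.

Gebser, M.; Lee, J.; and Lierler, Y. 2007. Head-elementary-set-free logic programs. In *Proc. LPNMR*.

Gebser, M.; Lee, J.; and Lierler, Y. 2011. On elementary loops of logic programs. *Theory and Practice of Logic Programming* 11(6). arXiv:1012.5847.

Hoeffding, W. 1963. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58.

Ji, J.; Wan, H.; Xiao, P.; Huo, Z.; and Xiao, Z. 2014. Elementary loops revisited. In *Proc. AAAI*.

Ji, J.; Wan, H.; and Xiao, P. 2015. On elementary loops and proper loops for disjunctive logic programs. In *Proc. AAAI*.

Lee, J. 2005. A model-theoretic counterpart of loop formulas. In *Proc. IJCAI*.

Lee, J., and Lifschitz, V. 2003. Loop formulas for disjunctive logic programs. In *Proc. ICLP*.

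Lifschitz, V., and Razborov, A. 2006. Why are there so many loop formulas? *ACM Transactions on Computational Logic* 7(2).

Lin, F., and Zhao, Y. 2004. ASSAT: Computing answer sets of a logic program by SAT solvers. *Artificial Intelligence* 157.

Lubell, D. 1966. A short proof of Sperner's lemma. *Journal of Combinatorial Theory* 1.

Sperner, E. 1928. Ein Satz über Untermengen einer endlichen Menge. *Mathematische Zeitschrift* 27.

Talagrand, M. 1996. How much are increasing sets positively correlated? *Combinatorica* 16.
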